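# Equivalence Checking of Complete Deterministic Timed Finite State Machines in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Timed finite state machines (TFSMs) extend Mealy machines with one clock, timed guards and timeouts. Bresolin, El-Fakih, Villa and Yevtushenko reduced their equivalence to that of untimed machines whose size is exponential in the binary length of the constants. We remove this dependence. For complete deterministic TFSMs with $m$ transitions and guards listed in increasing order, we decide equivalence in $O(m\,\alpha(m))$ steps. Here $\alpha$ is the inverse Ackermann function, the constants may be real, and an addition, subtraction or comparison counts as one step. In $O(m\log m)$ steps we build an untimed abstraction with at most $3m$ transitions that characterizes equivalence. For integer constants in binary, equivalence is NL-complete. Finally, let the constants be affine forms in parameters, ranging over a polyhedron on which the guards stay non-empty and keep their order. Then equivalence for all valuations is decidable in polynomial time, while equivalence for some valuation is NP-complete.

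## 1 Introduction

Deciding whether two finite state machines (FSMs) have the same behavior is a basic step in verification, synthesis and testing. For complete deterministic FSMs with $m$ transitions, the algorithm of Hopcroft and Karp [5] does so in time $O(m\,\alpha(m))$ [6]. Hopcroft's algorithm [7] finds all classes of equivalent states in time $O(m\log m)$.

Protocols and controllers also react to the passage of time. Timed FSMs (TFSMs) model this with a single clock. Timed guards make the response to an input depend on the clock, and timeouts change the state silently when no input arrives. Bresolin, El-Fakih, Villa and Yevtushenko [1, Theorem 3] proved that two complete deterministic TFSMs with integer constants are equivalent exactly when their untimed abstractions are. Their later paper [2] covers partial machines, and the minimization methods of [3, 4] also rest on FSM abstractions. The abstraction of [1, 2] advances time one clock region at a time, so $n$ states and a largest constant $N$ give $\Theta(nN)$ abstract states. We know of no published equivalence procedure for this model that is polynomial in $\log N$.

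There are two obstacles to a bound independent of $N$. First, timeouts are invisible, so the clocks of two machines drift apart, and two cycles of timeouts may realign only after the least common multiple of their lengths. Second, the endpoint of a guard matters only if the transitions on its two sides behave differently, which is again an equivalence question.

In this paper we show that complete deterministic TFSMs satisfy the same two bounds as untimed FSMs, when guards are listed in order and additions, subtractions and comparisons have unit cost. Theorem 1 decides equivalence in $O(m\,\alpha(m))$ steps, even for real constants. Theorem 2 finds all classes of equivalent states in $O(m\log m)$ steps. It also strengthens the theorem of [1] in its original form, with $n+m$ abstract states in place of $\Theta(nN)$. Theorem 3 proves NL-completeness for binary integer constants. Theorem 4 decides equivalence with any number of parameters, provided that the guards stay non-empty and keep their order. It does not follow from a general result on the two-clock product of the machines, since discrete-time reachability is undecidable with two clocks and two parameters [12].

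The first algorithm follows Hopcroft and Karp and the unification of rational terms [8]. Offsets in congruence closure were used by Nieuwenhuis and Oliveras [9], and union–find inside symbolic transition functions by Pous [10]. Our contribution is a representation of time in which merging two guards eliminates one of them, while a conflict between offsets forces a constant behavior. The second algorithm uses Hopcroft's smaller-half rule and the alternating search of Groote, Jansen, Keiren and Wijs [11] for stuttering equivalence. Our contribution there is that each transition needs to have its duration examined only once.

## 2 Timed FSM Models

### 2.1 TFSM with timeouts and timed guards

We use the model of [1], but allow real constants.

**Definition 1 (Timed FSM).** A *complete deterministic TFSM* is a tuple $M=(S,I,O,\lambda_S,s_0,\Delta_S)$ with finite non-empty sets $S,I,O$ of states, inputs and outputs, and an initial state $s_0$. The timeout function assigns to each state a pair $\Delta_S(s)=(\sigma(s),\tau(s))\in S\times(0,\infty]$. The finite set $\lambda_S$ consists of transitions $(s,i,g,o,s')$, where the guard $g$ is a non-empty real interval. For all $s$ and $i$, the guards of the transitions $(s,i,\dots)$ partition $[0,\tau(s))$.

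A *timed state* is a pair $(s,x)$ with $0\le x<\tau(s)$. The clock $x$ grows with time, and at the instant it reaches $\tau(s)$ the timed state is $(\sigma(s),0)$. An input $i$ received in $(s,x)$ fires the transition $(s,i,g,o,s')$ with $x\in g$, which emits $o$ at once and leads to $(s',0)$. A *timed input word* is a finite sequence of inputs, each preceded by a real delay $t\ge0$.

We write $s\equiv s'$ if $(s,0)$ and $(s',0)$ produce the same outputs on every timed input word. Two machines over the same alphabets are *equivalent* if $s_0\equiv s_0'$ in their disjoint union. We write $n$ and $m$ for the numbers of states and transitions, taken in the union when two machines are compared. Note that $n|I|\le m$.

**Representation and cost.** From now on, TFSMs are complete and deterministic. States and symbols are numbered by integers of magnitude $O(m)$, and the guards of each pair $(s,i)$ are listed in increasing order. Unsorted guards cost $O(m\log m)$ additional steps. A *step* is an ordinary RAM operation, or an addition, subtraction or comparison of time values.

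Partial deterministic machines, which in [2] are equivalent when they have the same domain and outputs, reduce to this setting. Fill each gap between guards with a transition that emits a new symbol $\bot$ and enters a sink emitting only $\bot$. This replaces $m$ by $O(m+n|I|)$.

**Lengths of transitions.** The *length* of a bounded interval with endpoints $a\le b$ is $b-a$, plus $\varepsilon$ if it is right-closed, minus $\varepsilon$ if it is left-open. Here $\varepsilon$ is a positive infinitesimal, so lengths lie in the lexicographically ordered group $\mathbb R\times\mathbb Z$. When all constants under consideration are integers, we take $\varepsilon=1/2$ instead. In both cases non-empty intervals have positive length, lengths add up on adjacent intervals, and a bounded interval containing its left endpoint $0$ is determined by its length.

Let $\mathrm{first}(s,i)$ be the first transition in the list of $(s,i)$. For $c=(s,i,g,o,s')$ put $\mathrm{out}(c)=o$ and $\mathrm{tgt}(c)=s'$.

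- If $g$ is bounded, $\mathrm{len}(c)$ is its length. The transition $\mathrm{next}(c)$ is the following one in the list, or $\mathrm{first}(\sigma(s),i)$ if $c$ is the last.
- If $g$ is unbounded, we set $\mathrm{len}(c)=1$ and $\mathrm{next}(c)=c$.

The *path* from $c$ is the sequence $c,\mathrm{next}(c),\mathrm{next}^2(c),\dots$

### 2.2 Profiles and bisimulation

A profile records how the response to an input changes while the machine waits. Let $G$ be a totally ordered abelian group containing the lengths.

**Definition 2.** A *profile* is a sequence of *segments* $(a_1,d_1)(a_2,d_2)\dots$ with colours $a_j\ne a_{j+1}$. Either it is infinite and all durations $d_j$ lie in $G_{>0}$, or it is finite, its last duration is $\infty$, and the others lie in $G_{>0}$.

For a profile $f$ and $d\in G_{>0}$, the profile $a^df$ is obtained by prepending $(a,d)$ to $f$ and, if $f$ starts with colour $a$, fusing the first two segments by adding their durations. We put $a^0f=f$ and write $a^\infty$ for $(a,\infty)$.

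**Lemma 1.** *Profiles have the following properties.*

1. *$a^da^ef=a^{d+e}f$ for $d,e\ge0$.*
2. *For $0<d\le e$, we have $a^df=b^eg$ if and only if $a=b$ and $f=a^{e-d}g$.*
3. *For $d>0$, we have $a^df=f$ if and only if $f=a^\infty$.*
4. *A finite system with one equation $X_j=a_j^{d_j}X_{\pi(j)}$ for each unknown, where all $d_j>0$, has exactly one solution.*

*Proof.* Item 1 is immediate. The map $f\mapsto a^df$ is injective: we recover $f$ by subtracting $d$ from the first duration and deleting the segment if the result is $0$. This gives item 2. If $a^df=f$, then $f$ starts with a segment $(a,e)$ such that $d+e=e$, so $e=\infty$. This gives item 3.

For item 4, fuse the maximal runs of equal colour in $(a_j,d_j)(a_{\pi(j)},d_{\pi(j)})\dots$, giving duration $\infty$ to an infinite run. This defines a solution. If the colour changes infinitely often along this sequence, unfolding the equations determines every segment of $X_j$. Otherwise the sequence enters a cycle of a single colour $a$. Items 1 and 3 force the unknowns on that cycle to be $a^\infty$, which determines $X_j$. ∎

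**Definition 3.** Let $\sim$ be an equivalence relation on the states. The *colour* of a transition is $\kappa(c)=(\mathrm{out}(c),[\mathrm{tgt}(c)]_\sim)$, and the profiles $F_c$ are the unique solution of
$$F_c=\kappa(c)^{\mathrm{len}(c)}F_{\mathrm{next}(c)}.\tag{1}$$
We call $\sim$ a *profile bisimulation* if $s\sim s'$ implies $F_{\mathrm{first}(s,i)}=F_{\mathrm{first}(s',i)}$ for all $i\in I$.

For example, take the machine of [1, Figure 3] with its constant $1$ replaced by $N$. State $s_0$ answers $i$ with $o_1$ and stays in $s_0$, and it times out to $s_1$ after $N$ units. State $s_1$ answers $o_2$ and stays on the guard $[0,N]$, while it answers $o_1$ and returns to $s_0$ on $(N,\infty)$. Then
$$F_{\mathrm{first}(s_0,i)}=\big((o_1,[s_0]),N\big)\,\big((o_2,[s_1]),N+\varepsilon\big)\,\big((o_1,[s_0]),\infty\big).$$

Let $\mathrm{tr}(s,i,t)$ be the transition that fires when $i$ arrives after a delay $t$ from $(s,0)$.

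**Lemma 2.** *For any $\sim$, we have $F_{\mathrm{first}(s,i)}=F_{\mathrm{first}(s',i)}$ if and only if $\mathrm{tr}(s,i,t)$ and $\mathrm{tr}(s',i,t)$ have the same colour for all $t\ge0$. Consequently, $\equiv$ is the largest profile bisimulation.*

*Proof.* As $t$ grows, $\mathrm{tr}(s,i,t)$ follows the path from $\mathrm{first}(s,i)$, staying at each transition during a translate of its guard. Since lengths add up, $F_{\mathrm{first}(s,i)}$ lists the colours and lengths of the maximal intervals on which $t\mapsto\kappa(\mathrm{tr}(s,i,t))$ is constant. The partial sums of these lengths determine the intervals, which proves the first claim.

Thus $\sim$ is a profile bisimulation exactly when related states, for every delay and input, produce the same output and move to related states. As inputs reset the clock, $\equiv$ has this property. Every relation with this property is contained in $\equiv$, by induction on the length of the input word. ∎

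## 3 Equivalence Checking of TFSMs

### 3.1 Checking equivalence in almost linear time

We solve equations between profiles without knowing the colours in advance. Each transition $c$ has an unknown $X_c$, which stands for the profile that follows $c$. A *term* $\langle c,d\rangle$, with $d>0$, has the value $\kappa(c)^dX_c$. We abbreviate $\langle c,\mathrm{len}(c)\rangle$ to $\langle c\rangle$. The duration $d$ may exceed $\mathrm{len}(c)$. This lets us express one unknown through another without cutting any guard into pieces.

A *configuration* of Algorithm 1 consists of:

- a partition $P$ of the states;
- a partition of the transitions into classes, where $c$ has the *leader* $\mathrm{ld}(c)$ of its class and an *offset* $\mathrm{off}(c)\ge0$, which is $0$ for leaders;
- a transition $\nu(r)$ for each leader $r$;
- a list $W$ of constraints, each between two states or two terms.

Initially both partitions consist of singletons and $\nu=\mathrm{next}$.

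**Algorithm 1.** Decide whether $s_0$ and $s_0'$ are equivalent.

```
 1  W := { s0 ≐ s0' }
 2  while W is not empty, remove a constraint from W:
 3     if it is a state constraint p ≐ q:
 4        if p and q are in different blocks of P, unite these blocks
             and add ⟨first(p,i)⟩ ≐ ⟨first(q,i)⟩ for every input i
 5     if it is a term constraint ⟨c,d⟩ ≐ ⟨c',d'⟩:
 6        (r,e) := (ld(c), d+off(c));  (r',e') := (ld(c'), d'+off(c'))
             exchange the two pairs if e > e'
 7        if r ≠ r':
 8           if out(r) ≠ out(r'), return false
 9           add tgt(r) ≐ tgt(r')
10           if e < e', add ⟨ν(r)⟩ ≐ ⟨r',e'−e⟩; else add ⟨ν(r)⟩ ≐ ⟨ν(r')⟩
11           increase all offsets in the class of r by e'−e
                and unite the two classes, with leader r'
12        else if e < e' and ν(r) ≠ r:
13           add ⟨ν(r)⟩ ≐ ⟨r⟩; then set ν(r) := r
14  return true
```

**Definition 4.** A *solution* of a configuration is an equivalence $\sim$ on the states, with its colouring $\kappa$, together with profiles $X_c$ such that:

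- (S1) for every leader $r$, the profile $X_r$ is the value of $\langle\nu(r)\rangle$;
- (S2) for every $c$, we have $\kappa(c)=\kappa(\mathrm{ld}(c))$ and $X_c=\kappa(c)^{\mathrm{off}(c)}X_{\mathrm{ld}(c)}$;
- (S3) the two sides of each term constraint in $W$ have the same value;
- (S4) $p\sim q$ whenever $p$ and $q$ share a block of $P$ or $p\doteq q$ is in $W$.

The next two lemmas hold for arbitrary positive lengths in any totally ordered abelian group.

**Lemma 3.** *If an iteration returns false, the configuration before it has no solution. Otherwise, the solutions after the iteration are exactly those solutions before it that satisfy the constraints added at line 4, if any.*

*Proof.* This is clear for a state constraint. For a term constraint, under (S2) the removed equation reads $\kappa(r)^eX_r=\kappa(r')^{e'}X_{r'}$. By Lemma 1(2), it is equivalent to
$$\kappa(r)=\kappa(r')\quad\text{and}\quad X_r=\kappa(r')^{e'-e}X_{r'}.\tag{2}$$

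Suppose $r\ne r'$. If the outputs differ, (2) fails. Otherwise the old (S2) together with (2) is equivalent to the new (S2). Indeed, (2) is the new (S2) for $r$, and Lemma 1(1) converts between the old and new equations for the rest of its class. The constraint of line 9 follows from (2). Given (2) and (S1) for $r'$, the right-hand side of the constraint of line 10 has value $X_r$. That constraint is therefore equivalent to (S1) for $r$, which is the condition dropped when $r$ ceases to be a leader.

Suppose $r=r'$. If $e=e'$, then (2) is trivial. If $e<e'$, then by Lemma 1(3) it says that $X_r=\kappa(r)^\infty$. This is also what (S1) says when $\nu(r)=r$, so in that case the constraint is redundant. In the remaining case, line 13 makes the new (S1) for $r$ equivalent to (2). The term $\langle r\rangle$ then has value $X_r$, so the added constraint is equivalent to the old (S1) for $r$. ∎

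**Lemma 4.** *Algorithm 1 stops after at most $4m$ iterations. It returns true if and only if some profile bisimulation relates $s_0$ and $s_0'$.*

*Proof.* Line 4 unites blocks at most $n-1$ times, and line 11 unites classes at most $m-1$ times. Line 13 is executed at most once for each $r$. The number of constraints is therefore at most $1+(n-1)|I|+2(m-1)+m\le4m$.

Let $\sim$ be a profile bisimulation with $s_0\sim s_0'$, and put $X_c=F_{\mathrm{next}(c)}$. Then $\langle c\rangle$ has value $F_c$, and we have a solution of the initial configuration. Whenever line 4 adds constraints, (S4) gives $p\sim q$, so they are satisfied. By Lemma 3 this remains a solution throughout, and the algorithm cannot return false.

Conversely, suppose that it returns true, and let $\sim$ be the final partition $P$. Every state constraint has been processed, so $\sim$ satisfies all of them. In particular $s_0\sim s_0'$, and by lines 8 and 9 the colour is constant on each final class. By Lemma 1(4), the system
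$$X_r=\kappa(\nu(r))^{\mathrm{len}(\nu(r))+\mathrm{off}(\nu(r))}X_{\mathrm{ld}(\nu(r))}$$
over the final leaders has a solution. Extend it to all transitions by (S2). As $W$ is empty, this is a solution of the final configuration, and hence of every earlier one by Lemma 3.

By the initial (S1), the values of the terms $\langle c\rangle$ satisfy (1). By uniqueness they are the profiles $F_c$. Thus $F_{\mathrm{first}(p,i)}=F_{\mathrm{first}(q,i)}$ for all $i$ and every pair $p,q$ whose blocks were united at line 4. These pairs generate $\sim$, so $\sim$ is a profile bisimulation. ∎

**Theorem 1.** *Equivalence of two complete deterministic TFSMs with real constants, sorted guards and $m$ transitions in total is decidable in $O(m\,\alpha(m))$ steps. If the constants are integers bounded by $N\ge1$, all numbers computed have $O(\log(mN))$ bits.*

*Proof.* Correctness follows from Lemmas 2 and 4. Keep both partitions in union–find forests with union by rank and path compression, so that $O(m)$ operations cost $O(m\,\alpha(m))$ [6]. In the forest of transitions, a root stores its own offset and the leader of its class. Every other node stores its offset minus that of its parent. A find recovers the offset by summation, and each change of pointer needs $O(1)$ additions or subtractions. Increasing all offsets of a class changes only the root. The leader need not be the root, so union by rank is always possible.

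To bound the numbers, let $\mathrm{len}(C)$ be the total length of a class $C$. We claim that $d+\mathrm{off}(c)\le\mathrm{len}(C)$ whenever $c\in C$ and the term $\langle c,d\rangle$ either equals $\langle c\rangle$ or has been put in $W$. This holds initially. When $C\ni r$ is united with $C'\ni r'$, we have $e'-e<e'\le\mathrm{len}(C')$. This bounds both the new duration at line 10 and the increase at line 11, so the claim is preserved. For integer constants, all time values are therefore half-integers of magnitude $O(mN)$. ∎

### 3.2 An abstract FSM of linear size

Let $K$ be a partition of the transitions. A transition $b$ is an *exit* if $b$ and $\mathrm{next}(b)$ lie in different blocks of $K$. A transition $c$ is *flat* if its path contains no exit, and then we put $\mathrm{jump}(c)=c$ and $\delta(c)=\infty$. Otherwise let $\mathrm{ex}(c)$ be the first exit on its path. We put $\mathrm{jump}(c)=\mathrm{next}(\mathrm{ex}(c))$, and let $\delta(c)$ be the total length of the path from $c$ to $\mathrm{ex}(c)$, both included.

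If $K$ is the partition by colour, then
$$F_c=(\kappa(c),\delta(c))\,(\kappa(\mathrm{jump}(c)),\delta(\mathrm{jump}(c)))\cdots,\tag{3}$$
where the sequence stops at the first infinite duration. There are only $m^2$ pairs of transitions, so
$$F_c=F_{c'}\iff \mathrm{jump}^j(c)\text{ and }\mathrm{jump}^j(c')\text{ agree in }\kappa\text{ and }\delta\text{ for }0\le j<m^2.\tag{4}$$

**Definition 5.** Colour the transitions of $M$ using $\equiv$. The *compact abstraction* $C_M$ is the partial deterministic untimed FSM with states $S\cup\lambda_S$, initial state $s_0$, inputs $I\cup\{\mathsf{fire},\mathsf{wait}\}$, and transitions
$$s\xrightarrow{i/\bullet}\mathrm{first}(s,i),\qquad c\xrightarrow{\mathsf{fire}/\mathrm{out}(c)}\mathrm{tgt}(c),\qquad c\xrightarrow{\mathsf{wait}/\delta(c)}\mathrm{jump}(c).$$
Here $\bullet$ and the finitely many values $\delta(c)$ serve as output symbols.

For the example of Section 2.2, $C_M$ has five states, whereas the abstraction of [1] has $4N+2$ reachable states.

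**Lemma 5.** *$M$ and $M'$ are equivalent if and only if $C_M$ and $C_{M'}$ are equivalent.*

*Proof.* The abstraction of the disjoint union is the disjoint union of the abstractions. In it, relate $s$ to $s'$ when $s\equiv s'$, and $c$ to $c'$ when $F_c=F_{c'}$. By Lemma 2 and (3), related abstract states accept the same inputs, produce the same outputs and have related successors. Hence $\equiv$ is contained in the relation $\sim$ obtained by restricting untimed equivalence to the original states.

Now recolour using $\sim$, keeping $\mathrm{jump}$ and $\delta$ as they were. As $\sim$ contains $\equiv$, each new profile is obtained from (3) by recolouring the segments and fusing runs of equal colour. If $c$ and $c'$ are equivalent abstract states, so are $\mathrm{jump}^j(c)$ and $\mathrm{jump}^j(c')$ for all $j$. These have equal values of $\delta$ and equal new colours, so $c$ and $c'$ have equal new profiles. Thus $\sim$ is a profile bisimulation, and it equals $\equiv$ by Lemma 2. ∎

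**Computing the equivalent states.** To build $C_M$ we need the whole relation $\equiv$. Algorithm 2 refines a partition $P$ of the states and three partitions of the transitions. The partition $K$ approximates equality of colours, $T$ equality of profiles up to the first duration, and $E$ equality of profiles. Each starts with a single block. Exits, flatness, $\mathrm{ex}$, $\mathrm{jump}$ and $\delta$ refer to the current $K$. For a set $Z$ of exits, let $\mathrm{Tree}(Z)$ be the set of non-flat $c$ with $\mathrm{ex}(c)\in Z$.

To *split* a partition by a set $U$ is to replace each block $B$ by the non-empty sets among $B\cap U$ and $B\setminus U$. Splits have the following side effects on $E$ and on a queue $Q$ of tasks.

- Splitting $T$ by $U$ also splits $E$ by $U$.
- When a block of $E$ is divided, with smaller part $Y$, the task $\mathsf{profile}(Y)$ is queued.
- When a block of $P$ is divided, with smaller part $Y$, the task $\mathsf{colour}(\{c:\mathrm{tgt}(c)\in Y\})$ is queued.

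A task stores a copy of its set. At all times $E$ refines $T$, and $T$ refines $K$.

**Algorithm 2.** Compute the classes of equivalent states.

```
 1  Q := { colour({c : out(c) = o}) : o an output }
 2  while Q is not empty, remove a task from Q:
 3     if it is profile(Y):
 4        for each input i, split P by {s : first(s,i) ∈ Y}
 5        split T by Tree({b : b is an exit and next(b) ∈ Y})
 6     if it is colour(D):
 7        split K and T by D
 8        let A be the transitions that have just ceased to be flat;
             split T by A
 9        for each value d, split E by {c ∈ A : δ(c) = d}
10        group the new exits b by the E-block of next(b);
             then, for each group Z, split T by Tree(Z)
11  return P
```

Each new task comes from the division of a block, so the algorithm terminates.

**Lemma 6.** *Algorithm 2 never separates equivalent states.*

*Proof.* Let $\kappa$ and $F$ refer to $\equiv$. Write $c\simeq c'$ if $F_c$ and $F_{c'}$ differ at most in their first duration. Equal profiles imply $\simeq$, and $\simeq$ implies equal colours. We prove the following invariant:

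- blocks of $P$ are closed under $\equiv$;
- blocks of $K$ and sets of colour tasks are closed under equality of colours;
- blocks of $T$ are closed under $\simeq$;
- blocks of $E$ and sets of profile tasks are closed under equality of profiles.

It suffices to check that each set used in a split is closed in the corresponding sense. At line 4 this follows from Lemma 2, and at line 7 from the invariant.

By the invariant, the $K$-block of a transition is determined by its colour. The first change of $K$-block on the path from $c$ therefore occurs at the start of a segment of $F_c$, whose index is determined by the colours of $F_c$. So if $c\simeq c'$, either both are flat, or neither is and $F_{\mathrm{jump}(c)}=F_{\mathrm{jump}(c')}$. If moreover $F_c=F_{c'}$, then $\delta(c)=\delta(c')$.

Applied before and after line 7, this settles lines 8 and 9. The set at line 5 consists of the non-flat $c$ with $\mathrm{jump}(c)\in Y$, so it is closed under $\simeq$. A set at line 10 consists of the non-flat $c$ such that $\mathrm{jump}(c)$ lies in a given $E$-block and shared a $K$-block with $c$ before line 7. It too is closed under $\simeq$. ∎

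Although $\delta(c)$ may change many times, line 9 examines it at most once. The next proof shows why this is enough.

**Lemma 7.** *The final partition $P$ is a profile bisimulation.*

*Proof.* Whenever two elements are put in different blocks of $P$ or $E$, exactly one of them lies in the smaller part, and the resulting task is eventually processed. This has two consequences. The final $K$ is the partition by the colours defined from $P$. Also, by line 4, if $s$ and $s'$ share a final $P$-block, then $\mathrm{first}(s,i)$ and $\mathrm{first}(s',i)$ share a final $E$-block. We will also use the following fact.

($*$) If $c$ is not an exit, then $c$ and $\mathrm{next}(c)$ share a $T$-block.

Indeed, exits remain exits, and none of the sets $D$, $A$ or $\mathrm{Tree}(Z)$ separates a transition that remains a non-exit from its successor.

Let $c$ and $c'$ share a final $E$-block. They have the same colour. By line 8, either both are flat or both ceased to be flat in the same task $\theta$. In the first case $F_c=F_{c'}$. In the second we show that $\mathrm{jump}(c)$ and $\mathrm{jump}(c')$ share an $E$-block and that $\delta(c)=\delta(c')$. By (3) and induction on the segments, this gives $F_c=F_{c'}$ and proves the lemma.

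By ($*$), the final exits $b=\mathrm{ex}(c)$ and $b'=\mathrm{ex}(c')$ share a $T$-block. An exit belongs to $\mathrm{Tree}(Z)$ exactly when it belongs to $Z$. By line 10, $b$ and $b'$ must therefore have become exits in the same task and in the same group. At that time their successors shared an $E$-block. Had the successors been separated later, the resulting task would have separated $b$ from $b'$ at line 5. So $\mathrm{jump}(c)$ and $\mathrm{jump}(c')$ share a final $E$-block.

Let $\delta_\theta$ be the function $\delta$ just after task $\theta$. Line 9 gives $\delta_\theta(c)=\delta_\theta(c')$. Since $c$ was flat before $\theta$, the exits $b$ and $b'$ were created in $\theta$ or later. If they were created in $\theta$, then $\delta(c)=\delta_\theta(c)$ and $\delta(c')=\delta_\theta(c')$, and we are done. If they were created later, then $\mathrm{jump}(c)$ and $\mathrm{jump}(c')$ also ceased to be flat in $\theta$, and
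$$\delta_\theta(c)=\delta(c)+\delta_\theta(\mathrm{jump}(c)),\qquad \delta_\theta(c')=\delta(c')+\delta_\theta(\mathrm{jump}(c')).$$
The last terms are equal by line 9, because the two jumps share an $E$-block. Hence $\delta(c)=\delta(c')$. ∎

**Lemma 8.** *Algorithm 2 can be implemented in $O(m\log m)$ steps.*

*Proof.* Store the blocks as doubly linked lists with their sizes. Splitting by an explicitly listed set $U$, and listing the smaller parts, then costs $O(|U|)$. Also store the list of exits of each $T$-block and, for each transition, the list of its non-exit predecessors under $\mathrm{next}$. A backward search along the latter lists enumerates $\mathrm{Tree}(Z)$ in time proportional to its size.

An element lies in the smaller part of a divided block at most $\log_2m$ times per partition. So each transition occurs in $O(\log m)$ tasks. Charge each occurrence one plus the number of predecessors of the transition, for a total of $O(m\log m)$. This pays for line 4, after bucketing $Y$ by input. It also pays for listing the exits at line 5, for line 7, and for finding the new exits, which are the former non-exits $b$ with exactly one of $b,\mathrm{next}(b)$ in $D$.

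The set $A$ is $\mathrm{Tree}(Z_0)$, where $Z_0$ consists of the new exits that were previously flat. The search that lists $A$ also computes $\delta$ on it. Each transition belongs to such a set at most once and becomes an exit at most once. Hence line 8, the sorting for line 9, and the grouping at line 10 cost $O(m\log m)$ in total.

It remains to split by $\mathrm{Tree}(Z)$ at lines 5 and 10. There, by line 8 and ($*$), a $T$-block $B$ meeting $Z$ contains no flat transition and is the disjoint union of the trees of its exits. Run two backward searches in alternation, one from $Z\cap B$ and one from the other exits of $B$. Stop when either finishes, and split $T$ and $E$ by the set it found. Both sets give the same result, since $E$ refines $T$. The cost is $O(|Z\cap B|)$ plus a constant times the size of the smaller part of $B$. The sizes of the sets $Z$ have already been paid for, and the smaller parts have total size $O(m\log m)$. ∎

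**Theorem 2.** *Let $M$ be a complete deterministic TFSM with real constants, $n$ states and $m$ transitions. Its classes of equivalent states and the untimed FSM $C_M$ can be computed in $O(m\log m)$ steps, and $C_M$ has $n+m$ states and at most $3m$ transitions. Two such machines $M$ and $M'$ are equivalent if and only if $C_M$ and $C_{M'}$ are equivalent.*

*Proof.* By Lemmas 2, 6, 7 and 8, Algorithm 2 computes $\equiv$ within the bound. One backward search from all exits then gives $\mathrm{jump}$ and $\delta$. The abstraction has $n|I|+2m\le3m$ transitions, and Lemma 5 gives the last claim. ∎

For real constants, the bound for finding the classes is optimal.

**Proposition 1.** *In the algebraic computation tree model, deciding whether a TFSM with real timeouts has two distinct equivalent states requires $\Omega(m\log m)$ operations.*

*Proof.* Take one input and a sink $z$ that always emits $1$. Add states $s_1,\dots,s_k$, where $s_j$ emits $0$ and moves to $z$ on an input, and times out to $z$ after $x_j>0$ units. Then $s_j\equiv s_l$ exactly when $x_j=x_l$. Deciding whether $k$ positive reals are distinct requires depth $\Omega(k\log k)$ in this model [13]. ∎

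### 3.3 TFSM with binary integer constants

Here $\varepsilon=1/2$. Lay the path from $\mathrm{first}(s,i)$ along the time axis as consecutive left-closed, right-open spans of the given lengths. For $t\in\frac12\mathbb N$, the definition of length shows that $\mathrm{tr}(s,i,t)$ is the transition whose span contains $t$. Call $t$ *small* for $(s,i)$ if it is the total length of the first $j$ transitions of this path, for some $0\le j\le m^3$.

**Lemma 9.** *Any two inequivalent states are distinguished by a word in which every delay is small for the next input and one of the two current states.*

*Proof.* Let $\equiv_k$ denote agreement on all words with at most $k$ inputs. Suppose $p\not\equiv_kq$, and colour using $\equiv_{k-1}$. By Lemma 2, the profiles of $\mathrm{first}(p,i)$ and $\mathrm{first}(q,i)$ differ for some $i$. By (4), they first differ in one of their first $m^2$ segments.

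If these two segments have different colours, let $t$ be their common starting position. Otherwise let $t$ be the position where the shorter one ends. A finite segment comprises at most $m$ transitions, so $t$ is small for $(p,i)$ or $(q,i)$. The transitions $\mathrm{tr}(p,i,t)$ and $\mathrm{tr}(q,i,t)$ have different colours. Either their outputs differ, or their targets are not related by $\equiv_{k-1}$ and we continue by induction on $k$. ∎

**Theorem 3.** *Equivalence of complete deterministic TFSMs with integer constants written in binary is NL-complete.*

*Proof.* To verify inequivalence, store a pair of states and repeatedly guess an input, one of the two states, and an index $j\le m^3$ describing a small delay $t$. Compute the two transitions that fire. Accept if their outputs differ, and otherwise move to their targets. This is correct by Lemma 9.

Each path consists of a prefix and a cycle, of total lengths $u$ and $v$. To locate $t$, replace it by $u+((t-u)\bmod v)$ if $t\ge u$, and compare it with the partial sums. Iterated addition and integer division [14] are computable in logarithmic space, and so is this fixed composition of them. Thus inequivalence is in NL, and so is equivalence, since NL is closed under complement [15].

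Hardness already holds for untimed machines. View a directed graph of outdegree two as an FSM that emits $1$ at a target vertex and $0$ elsewhere. It differs from the constant-$0$ machine exactly when the target is reachable. ∎

## 4 TFSM with Parameters

We now let timeouts and endpoints of guards be unknown.

**Definition 6.** In a *parametric TFSM*, each finite constant is an affine form with rational coefficients in parameters $x\in\mathbb R^k$. The order and brackets of the guards of each pair $(s,i)$ are fixed. The first guard is left-closed at $0$, consecutive guards share an endpoint form and have complementary brackets there, and the last guard is right-open at $\tau(s)$. A valuation of $x$ is *admissible* if it makes all guards non-empty.

An admissible valuation yields a complete deterministic TFSM. We take $\varepsilon$ infinitesimal, so that $\mathrm{len}(c)=f_c(x)+h_c\varepsilon$ with $f_c$ affine and $h_c\in\{-1,0,1\}$ fixed. A *polyhedron* is given by finitely many strict or non-strict rational linear inequalities.

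**Lemma 10.** *Given an equivalence $\sim$ on the states, one can compute in polynomial time a possibly empty rational affine subspace $L_\sim$ such that, for admissible $x$, the relation $\sim$ is a profile bisimulation exactly when $x\in L_\sim$.*

*Proof.* Once $\sim$ is fixed, colours, flatness and $\mathrm{jump}$ do not depend on $x$. By (4), being a profile bisimulation amounts to polynomially many equalities of colours and equations $\delta(c)=\delta(c')$. Equalities of colours and equations involving $\infty$ do not depend on $x$. Each remaining equation consists of a fixed condition on the coefficients of $\varepsilon$ and an affine equation in $x$. ∎

**Theorem 4.** *Given two parametric TFSMs and a polyhedron $R$ of valuations admissible for both, let $V\subseteq R$ be the set of valuations that make them equivalent.*

1. *$V$ is the intersection of $R$ with a computable finite union of rational affine subspaces.*
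2. *Whether $V=R$ is decidable in polynomial time.*
3. *Whether $V\ne\emptyset$ is NP-complete, and so is whether $V\cap\mathbb Z^k\neq\emptyset$.*

*Proof.* By Lemmas 2 and 10, $V=R\cap\bigcup L_\sim$, where $\sim$ ranges over the equivalences with $s_0\sim s_0'$. This proves item 1. It also gives membership in NP for item 3: guess $\sim$ and use the fact that real and integer feasibility of linear systems are in NP [16].

For item 2 we may assume that $R\ne\emptyset$. A convex set covered by finitely many affine subspaces lies in one of them, since it has positive measure in its affine hull. So we must decide whether $R\subseteq L_\sim$ for some such $\sim$. By linear programming [16], compute a rational point $x_0$ in the relative interior of $R$ and a basis $v_1,\dots,v_l$ of the directions of its affine hull. Map each expression $f+h\varepsilon$ to
$$\big(f(x_0),\ f(x_0+v_1)-f(x_0),\ \dots,\ f(x_0+v_l)-f(x_0),\ h\big)$$
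in the lexicographically ordered group $\mathbb Q^{l+2}$. This map is additive, and two expressions have the same image exactly when they agree on all of $R$.

Every $\mathrm{len}(c)$ has a positive image. This is clear if $f_c(x_0)>0$. Otherwise $f_c$ is non-negative on $R$ and vanishes at a relative interior point, so it vanishes on $R$, and admissibility gives $h_c=1$.

With these lengths, (4) shows that $\sim$ is a profile bisimulation exactly when $R\subseteq L_\sim$. By Lemma 4, Algorithm 1 decides whether such a relation contains $(s_0,s_0')$. After denominators are cleared, each of its polynomially many additions and subtractions increases the largest bit length by at most one. This proves item 2.

For hardness we reduce from the NP-complete problem of making exactly one variable true in each of a given list of triples [17]. Use one input, no finite timeouts, and $R=\{x:x_j>0\text{ for all }j\}$. Let $z_0$ and $z_1$ be sinks emitting $0$ and $1$. Let $\mathrm{Sw}(e,p,q)$ be a state that emits $0$ and moves to $p$ on $[0,e)$ and to $q$ on $[e,\infty)$. Then
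$$\mathrm{Sw}(e,p,q)\equiv\mathrm{Sw}(e',p,q)\iff e=e'\text{ or }p\equiv q.$$
Put $H(e)=\mathrm{Sw}(e,z_0,z_1)$, and form the following pairs of states.

- For each variable, take $\mathrm{Sw}(x_j,H(x_j),H(2))$ and $\mathrm{Sw}(1,H(x_j),H(2))$. They are equivalent exactly when $x_j\in\{1,2\}$.
- For each triple $\{a,b,c\}$, take $H(x_a+x_b+x_c)$ and $H(4)$. Given the previous conditions, they are equivalent exactly when one of the three values is $2$ and the others are $1$.

Give each machine a copy of all these states. On the guard $[j-1,j)$, the two initial states emit $0$ and move to the first and second member of the $j$-th pair, respectively. On all later delays both emit $0$ and move to $z_0$. Then $V\subseteq\{1,2\}^k$ is exactly the set of satisfying assignments, with $2$ read as true. ∎

## 5 Conclusions

For complete deterministic machines with sorted guards, and with unit-cost arithmetic, timed guards and timeouts leave the classical bounds for equivalence checking unchanged. Two machines can be compared in $O(m\,\alpha(m))$ steps. All equivalent states, together with an exact untimed abstraction of linear size, can be found in $O(m\log m)$ steps. The same description of behaviors by profiles gives NL-completeness for binary constants and decides parametric equivalence when the guards stay non-empty and ordered. Our arguments rely on determinism and on equality of behaviors. They do not cover non-deterministic TFSMs or inclusion between partial machines.
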